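# Learning Bounded-Width Branching Programs from Random Walks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that ordered read-once branching programs of any constant width can be learned in polynomial time from the labels along a random walk on the hypercube. The result holds under every product distribution, and it assumes nothing about how well the states of the program are separated. The class contains functions with no large Fourier coefficient, as well as functions conjectured to be pseudorandom on independent examples. Our main tool is a covering theorem: when strings are linked by constant-size changes that the program does not notice, polynomially many connected components cover almost all inputs.

# 1 Introduction

## 1.1 Motivation

Two families of algorithms account for much of what can be learned with membership queries. The first searches for large Fourier coefficients, and learns decision trees and DNF formulas [19, 17]. The second begins with Angluin's algorithm [2]. It compares different prefixes on common suffixes, and learns finite automata and ordered branching programs [16].

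Bshouty, Mossel, O'Donnell and Servedio [9] showed that decision trees and DNF do not require queries: it is enough to watch the labels along a random walk. They also showed, assuming one-way functions, that a walk cannot replace queries in general. This raises a question about the second family. *Can a learner that only watches a random walk discover the hidden states of a sequential computation?*

We study the question for ordered read-once branching programs of constant width, that is, for finite automata whose transitions may vary with the position. These programs compute parities, modular linear tests, and products in any fixed finite monoid. The class is closed under Boolean combinations of a constant number of members.

Independent examples appear to be useless here. Already at width 6 the class contains a candidate weak pseudorandom function of Boneh et al. [7], a fixed predicate of $\sum_i k_ix_i \bmod 6$. Searching for Fourier coefficients does not help either. The function $x_1x_2\oplus x_3x_4\oplus\cdots$ has width 4, and all its coefficients have magnitude $2^{-n/2}$.

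## 1.2 Our results: learning branching programs from random walks

We answer the question for every constant width. The model is defined in Section 2.1. For the uniform distribution on the hypercube it is the Random Walk model of [5, 9].

**Theorem 1** *Let $\Sigma$ be a finite alphabet and $\mu$ an unknown product distribution on $\Sigma^n$. Ordered branching programs of width $w$ can be learned in the Random Walk model, to accuracy $\epsilon$ under $\mu$ and with confidence $1-\delta$, in time*
$$(n|\Sigma|/\epsilon)^{C_w}\log(2/\delta),\qquad\text{where } C_w=2^{O(w^2\log w)}.$$

The running time does not depend on the probabilities of the symbols, on the probabilities of the states, or on how hard the states are to tell apart. As for automata, the variables are read in the known order $x_1,\dots,x_n$. The hypothesis is a circuit. The algorithm also works with constant-radius local queries (Section 7), and it tolerates classification noise (Section 8.1).

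A query learner can compare any two substrings in a common context. From a walk we obtain such comparisons for substrings that differ in a constant number of positions. These local comparisons do not determine all equivalences, because equivalent strings may lie in exponentially many components that no local change connects. Our Covering Theorem (Theorem 4) shows that *polynomially many components contain almost all of the probability*. So the substrings on an interval can be compressed into polynomially many classes.

Compression has two costs. It discards rare strings, and it confuses states whose behavior is nearly the same. The bounds on both costs deteriorate each time compression is applied, so it cannot simply be iterated. We give an operation that repairs each cost. The second operation needs a gap in the probabilities associated with certain layers. We cannot locate these gaps, so we design compression to succeed on any list of candidates that contains a good one.

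## 1.3 Previous Work

Learning from a Markov chain was proposed by Aldous and Vazirani [1], and the hypercube model is due to Bartlett, Fischer and Höffgen [5]. Work following [9] has treated unions of rectangles [22], juntas [3, 11] and thresholds of parities [22, 18]. Elbaz et al. [13] separated the model from learning with independent examples.

From independent examples one can learn branching programs of width two [14] and certain random automata [10]. General automata are hard under the uniform distribution, assuming local pseudorandom generators [12]. Local queries were introduced in [4], and they do not help to learn automata in the distribution-free setting [6]. The random walks of Freund et al. [15] are different from ours: they move on the automaton and reveal an output at each state. We know of no earlier polynomial-time algorithm for all constant widths, from either hypercube walks or constant-radius queries.

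Several of our ingredients have precedents. Merging states by statistical tests is standard; see [23], where the states are assumed to be well separated. Lowering the width of a program by fixing inputs on which states collide is familiar from pseudorandomness [8, 21]. The alternation of compression with error reduction resembles the algorithm of Landau, Vazirani and Vidick for one-dimensional quantum systems [20]. The proofs below use no results from these papers.

# 2 Preliminaries

We assume $n,w\ge2$. A random string on any set of coordinates is drawn from the corresponding marginal of $\mu=\mu_1\times\cdots\times\mu_n$. To *update* coordinate $i$ is to replace it by a fresh draw from $\mu_i$. We write $y^\Delta$ for the result of updating all coordinates of $y$ in the set $\Delta$.

## 2.1 Learning models

The Random Walk oracle starts from a random $x$ and reports $\langle x,f(x)\rangle$. At each later step it updates a uniformly chosen coordinate $i$ and reports $\langle i,x,f(x)\rangle$. For the uniform distribution on the hypercube this is equivalent to the walk that flips one bit per step [9, Section 3].

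The learner is given $n,\Sigma,w,\epsilon$ and $\delta$. With probability at least $1-\delta$ it must output a hypothesis that disagrees with $f$ on a set of $\mu$-measure at most $\epsilon$. The running time includes the time to evaluate the hypothesis.

It is convenient to work with an intermediate oracle.

**Definition 2** *The oracle $\mathsf{PAIR}_r(f)$, given $\Delta\subseteq[n]$ with $|\Delta|\le r$, returns an independent sample $\langle x,f(x),x^\Delta,f(x^\Delta)\rangle$.*

Our algorithm makes polynomially many empirical estimates, each to inverse-polynomial accuracy and from fresh samples. In the analysis we assume that all of them succeed. By standard tail bounds this costs a factor logarithmic in $1/\delta$ and in the number of estimates.

## 2.2 Branching programs

An *ordered branching program of width $w$* has layers $Q_0,\dots,Q_n$ of at most $w$ states each. It has a start state in $Q_0$, transition maps $Q_{j-1}\times\Sigma\to Q_j$, and a labeling of $Q_n$ by $\pm1$. Fix such a program for the target $f$.

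An *interval* is a set $I=(a,b]=\{a+1,\dots,b\}$. Its *interior layers* are $a+1,\dots,b-1$. Each $y\in\Sigma^I$ induces a map $\tau_I(y):Q_a\to Q_b$.

Let $p_j(s)$ be the probability of reaching the state $s\in Q_j$. Let $d_j(s,s')$ be the probability that a common random suffix leads $s$ and $s'$ to different labels. For $y,y'\in\Sigma^I$, a random prefix $u$ and a random suffix $v$, define the pseudometric
$$D(y,y')=\Pr_{u,v}[f(uyv)\ne f(uy'v)]=\sum_{s\in Q_a}p_a(s)\,d_b\big(\tau_I(y)(s),\tau_I(y')(s)\big).\tag{1}$$

The following parameters are fixed throughout:
$$m=w^w,\quad r=(10m)^w,\quad N=\max\{n,|\Sigma|,\lceil1/\epsilon\rceil,r\},\quad P=16r,\quad K=N^{4Pr}.$$

# 3 The Covering Theorem

The next quantity measures how often a classification separates nearby strings that act identically on the program.

**Definition 3** *For a function $h$ on $\Sigma^I$, with any range, let*
$$\mathrm{cut}(h)=\sum_{\Delta\subseteq I,\ 1\le|\Delta|\le r}\Pr\big[\tau_I(y)=\tau_I(y^\Delta)\ \text{ and }\ h(y)\ne h(y^\Delta)\big].$$
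*Let $U_S(h)$ be the minimum of $\Pr[h(y)\notin\Lambda]$ over all sets $\Lambda$ of at most $S$ values.*

**Theorem 4** *If $\mathrm{cut}(h)\le N^{-14r}$, then $U_{N^r}(h)\le N^{-3}$.*

The proof cuts the program into blocks. Within a block, some inputs permute the states, and this lets us connect strings by local changes. Across a whole block, most inputs merge states, so fixing alternate blocks lowers the width.

## 3.1 Loop erasure

A *link* $(J,\sigma)$ consists of a nonempty set $J$ of coordinates and a rule $\sigma$ assigning to each $y\in\Sigma^J$ a map $R\to R'$, where $|R|,|R'|\le w$. Thus $\sigma$ takes at most $m$ values.

A *chain* is a sequence of links $(J_1,\sigma_1),\dots,(J_\ell,\sigma_\ell)$ in which each $J_a$ lies to the left of $J_{a+1}$ and $\sigma_a$ assigns maps $R_{a-1}\to R_a$. Its *product* is the link $(\bigcup_aJ_a,\ \sigma_\ell\circ\cdots\circ\sigma_1)$. Its *inner width* is $\max_{0<a<\ell}|R_a|$, taken to be 1 if $\ell=1$. A string $v$ is a *key* for the chain if $\sigma_2(v),\dots,\sigma_{\ell-1}(v)$ are all bijections.

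**Definition 5** *Let $V$ be a list of strings, called a pool, and let $(J,\sigma)$ be a link.*

- *A string in $\Sigma^J$ is a $t$-splice if $J$ can be cut into at most $t$ consecutive pieces, on each of which the string agrees with a member of $V$.*
- *A $t$-path is a sequence of $t$-splices along which $\sigma$ is constant, with consecutive terms differing in at most $t$ coordinates.*
- *The link is $t$-tame if, for all $y,y'\in V$, there are $t$-paths starting at $y_J$ and $y'_J$ whose last terms differ in at most $t$ coordinates.*

Tameness does not require $\sigma(y)=\sigma(y')$. When this equality does hold, the two paths join into one $t$-path from $y_J$ to $y'_J$. A link with one coordinate is 1-tame. Tameness is preserved when $\sigma$ is replaced by a function of $\sigma$.

**Lemma 6** *If every link of a chain is $t$-tame and $V$ contains a key $v$, then the product is $10mt$-tame.*

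**Proof:** Use $v$ to identify the sets $R_1,\dots,R_{\ell-1}$, so that $\sigma_2(v),\dots,\sigma_{\ell-1}(v)$ become identity maps. The partial products $\pi_a=\sigma_a\circ\cdots\circ\sigma_1$, for $a<\ell$, then take values in a single set of at most $m$ maps.

Fix $y\in V$. For $B\subseteq[\ell]$, let $y[B]$ agree with $y$ on the links in $B$ and with $v$ on the others. Start with $B=[\ell]$ and process $a=1,\dots,\ell-1$. After stage $a$ we maintain three properties:

- $B$ contains every index greater than $a$;
- $\pi_a(y[B])=\pi_a(y)$;
- the maps $\pi_c(y[B])$, for $c\in B\cap[a]$, are distinct.

At stage $a$, only the third property can fail. In that case $\pi_a(y[B])=\pi_c(y[B])$ for some $c<a$ in $B$. Delete the set $F=B\cap(c,a]$, which has at most $m$ elements. The links $c+1,\dots,a$ now act as the identity. Hence $\pi_a$ and the whole product are unchanged, and all three properties hold.

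This deletion can be carried out by small steps. For each link in $F$, tameness supplies a path from $y$ and a path from $v$. Follow the paths from $y$, one link at a time. Then jump, on all links of $F$ at once, to the ends of the paths from $v$. The jump changes at most $mt$ coordinates. Finally follow the paths from $v$ backward. The maps of the individual links change only at the jump, and the product never changes.

At the end $|B|\le m+1$. Treat any other $y'\in V$ in the same way, obtaining $B'$. The strings $y[B]$ and $y'[B']$ agree outside the links in $B\cup B'$. On each of those links, both are restrictions of pool members. Following the paths given by tameness brings them within distance $(2m+2)t$.

Every string used is a $t$-splice on each of at most $2m+2$ links. Elsewhere it agrees with $v$ up to some point, and with $y$ or $y'$ after that point. So it has at most $(2m+2)(t+1)+2\le10mt$ pieces. $\square$

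## 3.2 Lowering the width

Put $\gamma=N^{-5}$. Call a link $(J,\sigma)$ *$j$-prepared* if there are at most $j|J|$ events in $\Sigma^J$, each of probability at least $\gamma$, such that the link is $(10m)^j$-tame for every pool that meets all of them. A link with one coordinate is 0-prepared. Lemma 6 gives the following rule:

$(*)$ If all links of a chain are $j$-prepared, and a random string is a key with probability at least $\gamma$, then the product is $(j+1)$-prepared.

**Lemma 7** *Consider a chain of $j$-prepared links with inner width at most $k$, where $k\ge2$. Its coordinates can be split into two sets with the following property. If either set is fixed at random, then with probability at least $1-n\gamma$ the restricted product either has no free coordinates or is the product of a chain of $(j+1)$-prepared links with inner width at most $k-1$.*

**Proof:** Cut the chain greedily into blocks. A block that starts at link $a$ ends at the first $b>a$ for which
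$$\Pr_y\big[\sigma_b(y)\circ\cdots\circ\sigma_{a+1}(y)\text{ has an image of size at least }k\big]<\gamma.$$
If there is no such $b$, it ends at the last link.

A random string is a key for each block with probability at least $\gamma$. This is vacuous for a block with at most two links. For a longer block $a,\dots,b$, the composition over links $a+1,\dots,b-1$ has an image of size at least $k$ with probability at least $\gamma$. The sets $R_a,\dots,R_{b-1}$ have size at most $k$, so in this event every factor is a bijection. By $(*)$, the product of each block is $(j+1)$-prepared.

By the stopping rule, the product of each block other than the last has an image of size at most $k-1$, except with probability at most $\gamma$.

The two sets are the coordinates of the odd blocks and those of the even blocks. Fix one of them. Absorb the map of each fixed block into the preceding free block, or into the following one if the fixed block is first. Between consecutive free blocks, take the new state set to be the image of the intervening fixed map. Each resulting link is a function of the product of a free block, so it is $(j+1)$-prepared. A union bound over the intervening blocks gives the bound on the inner width. $\square$

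The next lemma combines coverings for the two kinds of restriction.

**Lemma 8** *If $x$ and $y$ are independent, then for every function $h(x,y)$,*
$$U_{S^2/\gamma}(h)\le\mathbf E_x\,U_S(h(x,\cdot))+\mathbf E_y\,U_S(h(\cdot,y))+\gamma.$$

**Proof:** Choose optimal lists $\Lambda(x)$ and $\Lambda'(y)$ for the restrictions. For a value $c$, let $q(c)=\Pr[c\in\Lambda(x)]$ and $q'(c)=\Pr[c\in\Lambda'(y)]$. Each of $q$ and $q'$ sums to at most $S$.

Keep the values with $q(c)\ge\gamma/S$. There are at most $S^2/\gamma$ of them. The probability that $h(x,y)$ lies in both lists but is not kept is at most $\sum_{c:\,q(c)<\gamma/S}q(c)q'(c)\le\gamma$. $\square$

**Proof of Theorem 4:** Let $M=S_1=N^6$ and $S_k=S_{k-1}^2/\gamma$. Consider any chain of $(w-k)$-prepared links with inner width at most $k$. Let $h$ be a function of its coordinates, and define $\mathrm{cut}(h)$ using the product $\sigma$ of the chain in place of $\tau_I$. We prove by induction on $k\le w$ that
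$$U_{S_k}(h)\le2^{k-1}\Big(\frac mM+wn\exp(-N)+N^{13r}\mathrm{cut}(h)+3n\gamma\Big)-3n\gamma.\tag{2}$$

For $k=1$, every string is a key, so the product is $w$-prepared. Draw a pool of $M$ independent random strings. Except with probability $wn(1-\gamma)^M\le wn\exp(-N)$, the product is $r$-tame. Then any two pool members with the same value of $\sigma$ are joined by an $r$-path.

A step $(z,z')$ of an $r$-path is described by three pieces of data:

- the cut points and pool indices that form $z$, for which there are at most $(nM)^r$ choices;
- the set $\Delta$ on which $z$ and $z'$ differ;
- for each $i\in\Delta$, a pool index supplying $z'_i$, for which there are at most $M^r$ choices in all.

For $i\in\Delta$, the index supplying $z'_i$ differs from the one supplying $z_i$. So for each fixed description, the pair it produces is distributed as $(y,y^\Delta)$. Hence $h$ is constant along all $r$-paths, except with probability $n^rM^{2r}\mathrm{cut}(h)\le N^{13r}\mathrm{cut}(h)$.

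At most $m$ pool members have a value of $\sigma$ shared by no other member. By symmetry, the first member is one of these with probability at most $m/M$. Outside the three exceptional events, its value of $h$ is shared by another member. Fixing the other $M-1$ members in the best way proves (2) for $k=1$.

For $k\ge2$, apply Lemma 8 to the two sets from Lemma 7. The expected cut of a restriction of $h$ is a subsum of the sum defining $\mathrm{cut}(h)$. Write $X$ for the expression in parentheses in (2). Induction gives
$$U_{S_k}(h)\le2\big(n\gamma+2^{k-2}X-3n\gamma\big)+\gamma\le2^{k-1}X-3n\gamma.$$

Finally, take $k=w$ and let the links be the single coordinates of $I$. We have $S_w=N^{11\cdot2^{w-1}-5}\le N^r$. The right side of (2) is at most $2^{w-1}\cdot6N^{-4}\le N^{-3}$. $\square$

# 4 Summaries

The algorithm classifies the substrings on each interval, and it is allowed to abstain.

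**Definition 9** *A summary of $I$ is a function $g$ on $\Sigma^I$ that may take a special value $\bot$. Its cells are the preimages of the other values, and its size is the number of cells. Its loss is $\Pr[g(y)=\bot]$. Its error is*
$$\mathrm{err}(g)=\sum_{\text{cells }A}\mu(A)\ \mathbf E\big[D(y,y')\mid y,y'\in A\big],$$
*where $y$ and $y'$ are independent.*

We identify a cell with the corresponding value. A *constant summary* has one cell and no loss; the empty interval always gets this summary.

For summaries of adjacent intervals, $g\otimes g'$ records the pair of values on the two parts. For summaries of the same interval, $g\wedge g'$ records the pair of values on the same string. Both equal $\bot$ if either entry does.

**Lemma 10**

(a) *Splitting cells, or changing some values to $\bot$, does not increase the error.*

(b) $\mathrm{err}(g\otimes g')\le\mathrm{err}(g)+\mathrm{err}(g')$.

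(c) *There are centers $z_A\in A$ with $\sum_A\mathbf E[\mathbf 1_A(y)D(y,z_A)]\le\mathrm{err}(g)$. For any strings $z_A$, this sum is at least $\mathrm{err}(g)/2$.*

**Proof:** Let $\Pi_g$ be the orthogonal projection in $L^2(\mu)$ that averages $x_I$ over its cell and keeps the other coordinates fixed. Here each string with value $\bot$ is treated as a singleton. Since $f$ takes the values $\pm1$, we have $\|f-\Pi_gf\|_2^2=2\,\mathrm{err}(g)$. This gives (a).

For (b), the partition defining $\Pi_{g\otimes g'}$ refines the one defining $\Pi_g\Pi_{g'}$, and
$$\|f-\Pi_g\Pi_{g'}f\|_2^2=\|f-\Pi_gf\|_2^2+\|\Pi_g(f-\Pi_{g'}f)\|_2^2.$$
The first part of (c) follows by averaging, and the second by the triangle inequality. $\square$

We now give three operations. Their bounds on size and loss hold regardless of the errors of their inputs. This matters because the algorithm will not know which of its summaries are accurate.

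## 4.1 Reducing the size

**Lemma 11 (Compress)** *Suppose we are given $\zeta\in(0,1)$ and at most $N^2$ summaries $c_1,c_2,\dots$ of $I$, each of size at most $K^3$ and loss at most $N^{3-P}$. With $\mathrm{poly}(K,1/\zeta)$ steps, summary evaluations and calls to $\mathsf{PAIR}_r(f)$, we can construct a summary $g$ of size at most $N^r$ and loss at most $N^{-2}$. If at least one $c_i$ has error at most $\zeta$, then $\mathrm{err}(g)\le K^{33}\zeta$.*

**Proof:** *Merging.* Let $c$ be a summary of size at most $K^6$ and loss at most $2N^{3-P}$. Put $\beta=K^{-13}$ and $\xi=3\zeta/\beta$. Write $y=x_I$. For all cells $A,A'$ and all $\Delta\subseteq I$ with $1\le|\Delta|\le r$, estimate
$$\alpha=\Pr[y\in A,\ y^\Delta\in A'],\qquad \kappa=\Pr[y\in A,\ y^\Delta\in A',\ f(x)\ne f(x^\Delta)].$$
Use these estimates to form an undirected graph on the cells. A test must add the edge $AA'$ if $\alpha\ge2\beta$ and $\kappa\le\xi$. It may add the edge only if $\alpha\ge\beta$ and $\kappa\le2\xi$. Let $\bar c$ be the summary obtained by merging each connected component into one cell.

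We claim that
$$\mathrm{err}(c)\le\zeta\quad\Longrightarrow\quad\mathrm{err}(\bar c)\le K^{33}\zeta\ \text{ and }\ \mathrm{cut}(\bar c)\le6N^{r+3-P}.\tag{3}$$
Choose centers for $c$ by Lemma 10(c). Both $y$ and $y^\Delta$ are distributed according to $\mu$. So every event $\mathcal E\subseteq\{y\in A,\ y^\Delta\in A'\}$ satisfies
$$\big|\mathbf E[\mathbf 1_{\mathcal E}D(y,y^\Delta)]-\Pr[\mathcal E]\,D(z_A,z_{A'})\big|\le2\zeta.\tag{4}$$
When $\mathcal E$ is the whole event, the expectation in (4) is $\kappa$.

For each edge, (4) gives $D(z_A,z_{A'})\le(2\xi+2\zeta)/\beta\le8\zeta/\beta^2$. Centers in one component are therefore within $8K^{32}\zeta$ of each other. By Lemma 10(c), $\mathrm{err}(\bar c)\le2(\zeta+8K^{32}\zeta)\le K^{33}\zeta$.

Now let $\mathcal E$ be the event that $y\in A$, $y^\Delta\in A'$ and $\tau_I(y)=\tau_I(y^\Delta)$. Suppose $\Pr[\mathcal E]\ge2\beta$. Since $D(y,y^\Delta)=0$ on $\mathcal E$, inequality (4) gives $D(z_A,z_{A'})\le\zeta/\beta$. A second use of (4) gives $\kappa\le\zeta/\beta+2\zeta\le\xi$, so $AA'$ is an edge. There are at most $n^r$ sets $\Delta$, and hence
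$$\mathrm{cut}(\bar c)\le n^r\big(2\beta K^{12}+4N^{3-P}\big)\le6N^{r+3-P}.$$
This proves (3).

*Selection.* For each $i$, let $h_i$ record the tuple of values $\big(\overline{c_i\wedge c_j}\big)_j$, with $h_i=\bot$ if any entry is $\bot$. Its loss is at most $N^{5-P}$.

Draw a sample. Let $g_i$ keep the $N^r$ most frequent cells of $h_i$ and equal $\bot$ elsewhere. Unions of at most $N^r$ cells form a class of VC dimension at most $N^r$. So a polynomial sample estimates the measures of all these unions to within $N^{-3}$.

Output any $g_i$ with empirical loss at most $3N^{-3}$. If there is none, output the constant summary. The bounds on size and loss hold in both cases.

Suppose $\mathrm{err}(c_{i^*})\le\zeta$. By Lemma 10(a), implication (3) applies to every pair that involves $i^*$. Each $g_i$ is obtained from $\overline{c_i\wedge c_{i^*}}$ by splitting and discarding. Thus *every* $g_i$ has error at most $K^{33}\zeta$.

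The cut of a tuple is at most the sum of the cuts of its entries. Therefore $\mathrm{cut}(h_{i^*})\le6N^{r+5-P}\le N^{-14r}$. By Theorem 4, some $N^r$ cells of $h_{i^*}$ have total measure at least $1-N^{-3}-N^{5-P}\ge1-2N^{-3}$. So $g_{i^*}$ passes the test, and the output is one of the $g_i$. $\square$

## 4.2 Reducing the loss

A string on which a summary abstains can usually be cut into a few pieces on which the summaries of subintervals do not abstain.

**Lemma 12 (Extend)** *Suppose every subinterval $J\subseteq I$ has a summary $g_J$ of size at most $N^r$ and loss at most $N^{-2}$, and $g_J$ never equals $\bot$ when $|J|=1$. Then we can construct a summary $G$ of $I$ with size at most $K$, loss at most $N^{-P}$, and $\mathrm{err}(G)\le K\max_J\mathrm{err}(g_J)$.*

**Proof:** List the partitions of $I$ into at most $2P$ intervals. There are at most $n^{2P}$ of them. Given $y$, take the first partition for which $g_J(y_J)\ne\bot$ on every part $J$. Let $G(y)$ record this partition and these values. If there is no such partition, let $G(y)=\bot$. The size is at most $(nN^r)^{2P}\le K$.

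By Lemma 10(a) and (b), the cells that record a given partition contribute at most $2P\max_J\mathrm{err}(g_J)$ to the error. Since $2Pn^{2P}\le K$, the error bound follows.

To bound the loss, repeatedly remove from what remains of $I$ its shortest initial interval $J$ with $g_J(y_J)=\bot$. Each removed interval splits into two on which the summaries do not abstain: its last coordinate and the rest. If the process stops after fewer than $P$ removals, we obtain an admissible partition.

So $G(y)=\bot$ implies abstention on $P$ consecutive disjoint intervals, starting at the left end of $I$. There are at most $n^P$ choices of these intervals. For each choice the $P$ events are independent. The loss is therefore at most $n^PN^{-2P}\le N^{-P}$. $\square$

## 4.3 Reducing the error

**Definition 13** *Layer $j$ is $\lambda$-clean if none of the numbers $p_j(s)$ and $d_j(s,s')$ lies in the open interval $(\lambda^5,\lambda^{1/2})$.*

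**Lemma 14 (Purify)** *Suppose we have summaries $G_{(a,j]}$ and $H_{(i,j]}$ for all $a\le i<j\le b$, each of size at most $K$ and loss at most $N^{-P}$. From $\mathrm{poly}(K)$ unlabeled examples we can construct a summary $\widetilde G$ of $(a,b]$ with size at most $K$, loss at most $5N^{2-P}$, and the following property.*

*Let $\lambda\le K^{-5}$, and let $a=j_0<\cdots<j_\ell=b$ be $\lambda$-clean layers such that*
$$\mathrm{err}(G_{(a,j_k]})\le\lambda^2\quad\text{and}\quad\mathrm{err}(H_{(j_{k-1},j_k]})\le\lambda^4\qquad(1\le k\le\ell).$$
*Then $\mathrm{err}(\widetilde G)\le5n\lambda^3$.*

The construction is not told $\lambda$ or the layers $j_k$.

**Proof:** Put $\theta=K^{-4}$. For each $i<j$, a string determines a triple of values
$$\big(G_{(a,i]},\ H_{(i,j]},\ G_{(a,j]}\big).$$
By sampling, mark some of the triples without $\bot$ as *common*. Include all those of probability at least $2\theta$, and none of probability less than $\theta$. Set $\widetilde G(y)=G_{(a,b]}(y)$ if all triples of $y$ are common, and $\widetilde G(y)=\bot$ otherwise. The loss is at most $n^2(3N^{-P}+2\theta K^3)\le5N^{2-P}$.

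Now consider the interval $(a,j_k]$. Both its ends are clean, so each term of (1) is at most $\lambda^5$ or at least $\lambda$. Hence each distance is at most $\lambda^4$ or at least $\lambda$. It follows that $D(y,y')\le\lambda^4$ is an equivalence relation. Let $T_k$ be the summary that records the equivalence class; its error is at most $\lambda^4$.

Any summary $g$ of this interval predicts $T_k$: assign to each cell the class of its center. A wrong prediction means that the string is at distance at least $\lambda$ from the center. So the probability that $g\ne\bot$ and the prediction is wrong is at most $\mathrm{err}(g)/\lambda$.

Write $G_k=G_{(a,j_k]}$ and $H_k=H_{(j_{k-1},j_k]}$. We obtain two predictions of $T_k$:

- $\phi_k(G_k)$, which is wrong with probability at most $\lambda$;
- $\psi_k(T_{k-1},H_k)$, which by Lemma 10(b) is wrong with probability at most $2\lambda^3$.

The interval for $k=0$ is empty, so $\phi_0$ is always right.

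Let $(A,B,A')$ be a common value of $(G_{k-1},H_k,G_k)$. Its probability is at least $\theta>2\lambda+2\lambda^3$. So it occurs on some string for which $\phi_{k-1}$, $\phi_k$ and $\psi_k$ are all right. Therefore
$$\phi_k(A')=\psi_k(\phi_{k-1}(A),B).\tag{5}$$

Suppose $\widetilde G(y)\ne\bot$ and every $\psi_k$ is right on $y$. By (5) and induction on $k$, every $\phi_k$ is right on $y$. Thus the probability that $\widetilde G\ne\bot$ and $\phi_\ell$ is wrong is at most $2n\lambda^3$. Apply Lemma 10(c), taking $z_A$ to be any member of the class $\phi_\ell(A)$. This gives $\mathrm{err}(\widetilde G)\le2(\lambda^4+2n\lambda^3)\le5n\lambda^3$. $\square$

# 5 Learning branching programs via local pairs

**Theorem 15** *Ordered branching programs of width $w$ can be learned from $\mathsf{PAIR}_r(f)$ in time $N^{2^{O(w^2\log w)}}\log(2/\delta)$.*

**Proof:** Let $L=w^2+1$. Set $\lambda_L=K^{-35}$ and $\lambda_{t-1}=\lambda_t^{10}$ for $1\le t\le L$. The ranges $(\lambda_t^5,\lambda_t^{1/2})$ are disjoint. At each layer, the numbers in Definition 13 take at most $w+\binom w2<L$ nonzero values. So every layer is $\lambda_t$-clean for some $t\in[L]$.

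The algorithm constructs a summary $G^t_I$ for every interval $I$ and every $0\le t\le L$. Let $G^0_I$ be the identity if $|I|=1$, and constant otherwise. In round $t\ge1$, process the nonempty intervals $I=(a,b]$ in order of increasing length:

1. If $|I|=1$, let $g^t_I$ be the identity. Otherwise obtain $g^t_I$ by **Compress** with $\zeta=7n\lambda_t^3$. The candidates are $G_I^{t-1}$ and
$$G^{t-1}_{(a,i]}\otimes\widetilde G^t_{(i,j]}\otimes G^{t-1}_{(j,b]}\qquad(a<i\le j<b).$$
2. Obtain $G^t_I$ by applying **Extend** to the summaries $g^t_J$ with $J\subseteq I$.
3. Obtain $\widetilde G^t_I$ by **Purify**, with $G=G^t$ and $H=G^{t-1}$.

There are at most $n^2$ candidates. Each has size at most $K^3$ and loss at most $7N^{2-P}\le N^{3-P}$. So the requirements of all three operations on size and loss are always met.

Call an interval *$t$-good* if none of its interior layers is $\lambda_{t'}$-clean for any $t'$ with $t<t'\le L$. Subintervals of a $t$-good interval are $t$-good.

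**Claim 16** *If $I$ is $t$-good, then $\mathrm{err}(G_I^t)\le\lambda_t^2$.*

A 0-good interval has no interior layers, so the claim holds for $t=0$. Let $t\ge1$ and $\lambda=\lambda_t$. We use induction on $t$ and then on $|I|$, and prove in addition that
$$\mathrm{err}(g^t_I)\le K^{34}\lambda^3.\tag{6}$$
Once (6) holds for $I$ and its subintervals, Lemma 12 gives $\mathrm{err}(G_I^t)\le K^{35}\lambda^3\le\lambda^2$.

Inequality (6) is immediate when $|I|=1$. For longer $I$, by Lemma 11 it suffices to find one candidate with error at most $\zeta$.

If $I$ has no $\lambda$-clean interior layer, then it is $(t-1)$-good. In this case $G^{t-1}_I$ has error at most $\lambda_{t-1}^2\le\lambda^4\le\zeta$.

Otherwise let $i$ and $j$ be the first and last $\lambda$-clean interior layers. The intervals $(a,i]$ and $(j,b]$ are $(t-1)$-good. So is each interval between consecutive $\lambda$-clean layers from $i$ to $j$. Their summaries from round $t-1$ therefore have error at most $\lambda^4$.

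Every interval $(i,j']$ with $j'\le j$ is $t$-good and shorter than $I$. So $G^t_{(i,j']}$ has error at most $\lambda^2$. Lemma 14 now gives $\mathrm{err}(\widetilde G^t_{(i,j]})\le5n\lambda^3$; this bound is trivial if $i=j$. The candidate indexed by $i,j$ has error at most $5n\lambda^3+2\lambda^4\le\zeta$. This proves the claim.

Every interval is $L$-good. So $G=G^L_{(0,n]}$ has error at most $\lambda_L^2$ and loss at most $N^{-P}$. On this interval, $D(x,x')$ is the indicator of $f(x)\ne f(x')$. Labeling each cell by the value of $f$ at its center, and labeling $\bot$ arbitrarily, misclassifies a set of measure at most $\lambda_L^2+N^{-P}\le\epsilon/2$.

The algorithm estimates $\mathbf E[f\mathbf 1_A]$ to within $\epsilon/(2K)$ for each cell $A$, and labels the cell by the sign of the estimate. This loses at most $\epsilon/2$ against the best labeling of the cells.

To evaluate any summary on an input $x$, evaluate all summaries built so far on the corresponding substrings of $x$, in order of construction. There are $O(Ln^2)$ of them. Each value is computed from earlier values and stored tables in time $\mathrm{poly}(K)$. The total running time is thus $\mathrm{poly}(1/\lambda_1)\log(2/\delta)$. Finally, $1/\lambda_1=K^{35\cdot10^{w^2}}$ and $K=N^{64r^2}$, which gives the stated exponent. $\square$

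# 6 Sampling local pairs via Random Walks

It remains to implement the pair oracle passively. We use the waiting argument of [9].

**Proposition 17** *A call to $\mathsf{PAIR}_r(f)$ can be simulated exactly with an expected $O(n^{r+1}\log n)$ steps of the Random Walk oracle.*

**Proof:** Wait until every coordinate has been updated. The current point $x$ then has distribution $\mu$ and is independent of all earlier samples. Watch the next $|\Delta|$ steps. If they update the elements of $\Delta$ in increasing order, return the two endpoints and their labels. Otherwise start again.

An attempt succeeds with probability at least $n^{-r}$. Success depends only on the chosen coordinates, so conditioning on it does not affect the values drawn. $\square$

The waiting times have exponential tails, so a cutoff on the total number of steps adds only $O(\delta)$ to the failure probability. Theorem 1 now follows from Theorem 15 and Proposition 17.

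# 7 Learning from noisy pairs and local queries

The Noise Sensitivity oracle of [9] draws $x$ and updates each coordinate independently with probability $1-\rho$. It returns both labeled points and the updated set. An *$r$-local query* [4] asks for the label of a point within distance $r$ of a random example.

**Corollary 18** *Fix constants $w$ and $c$. Under every product distribution, ordered branching programs of width $w$ can be learned in time $\mathrm{poly}(n,|\Sigma|,1/\epsilon,\log(1/\delta))$ from either of the following:*

- *the Noise Sensitivity oracle, for any $\rho$ with $n^{-c}\le1-\rho\le\min\{1/2,\ c(\log n)/n\}$;*
- *random examples and $r$-local queries, where $r=(10w^w)^w$.*

**Proof:** In the first case the updated set equals a given $\Delta$ with probability $(1-\rho)^{|\Delta|}\rho^{n-|\Delta|}\ge n^{-O(cr)}$. So rejection sampling implements $\mathsf{PAIR}_r(f)$. In the second case, form $x^\Delta$ by copying the coordinates in $\Delta$ from a second example, and query it. $\square$

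# 8 Discussion

## 8.1 Noise tolerance

The algorithm uses labels only to estimate expectations of the forms $\mathbf E[\varphi(x)f(x)]$ and $\mathbf E[\varphi(x,x^\Delta)f(x)f(x^\Delta)]$, for known indicator functions $\varphi$. Pairs with $x=x^\Delta$ need no labels. Independent classification noise of a known rate $\eta<1/2$ multiplies the remaining expectations by $1-2\eta$ or $(1-2\eta)^2$. Theorem 1 therefore holds under such noise, with an additional factor $\mathrm{poly}(1/(1-2\eta))$ in the running time. From independent uniform examples, this task contains learning parity with noise already at width two.

## 8.2 Limits of the Covering Theorem

The number of values in Theorem 4 cannot be a constant. Take the uniform distribution on $\ell$ blocks of $r+1$ bits, and accept if every block is constant. This program has width 3. Give each accepted string its own value of $h$, and give all rejected strings one further value. Then $\mathrm{cut}(h)=0$. The accepted strings have total measure $2^{-r\ell}$, and covering half of them takes $2^{\ell-1}$ values. So the list size must grow polynomially in the inverse of the uncovered measure.

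No constant radius gives a covering theorem for all programs of polynomial width. A program of width $n^{O(r)}$ can compute the syndrome of a BCH code with distance greater than $r$. For this program, even the identity function has cut zero.

## 8.3 Questions for further work

Our exponent grows rapidly with $w$, and we have not tried to optimize it. Can it be made polynomial in $w$, or independent of $w$ at the price of a larger leading constant? It would also be interesting to know what can be learned when the order of the variables is hidden. Finally, our proofs use the independence of disjoint intervals throughout. Does Theorem 1 extend to Glauber dynamics when the input string is generated by a Markov chain?
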